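# Spatial Factor Modeling with Correlated Errors: When a Diagonal Error Covariance Destroys Posterior Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial factor models for many outcomes are often fitted with a diagonal measurement error covariance. If the errors at a location are in fact correlated, each outcome still has a correctly specified error distribution, and one expects to lose only efficiency. We show that one can lose the latent process itself. We study the Bayesian linear model of coregionalization under infill sampling with randomly misaligned data, Matérn factors of smoothness $\nu<d/2$, and unknown loadings, decays and error variances. There is a convex set of error correlation matrices in whose interior the posterior is consistent. Outside it, a model with as many factors as outcomes uses its factors to fit the errors, and the posterior stays away from the truth. Separate analyses of the outcomes remain consistent. We identify two causes of failure, a large eigenvalue and a small principal minor. For aligned data we prove that they are the only ones, up to constants that do not depend on the number of outcomes. For positive exchangeable correlation we find the boundary exactly: with exponential factors in the plane and ten outcomes per location, it lies at correlation $1/18$.

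***Key words:*** Infill asymptotics; Linear model of coregionalization; Misalignment; Misspecification; Posterior consistency.

## I. Introduction

Variables measured together tend to have associated errors. A vegetation index and red reflectance, for example, are retrieved from the same satellite pixel. Zhang and Banerjee (2020) model such data with a Bayesian linear model of coregionalization (BLMC) that accommodates misalignment. For many outcomes they recommend a diagonal error covariance $\Sigma$, and they use one to analyze ten remotely sensed variables. Their bivariate analysis with unrestricted $\Sigma$, however, estimates an error correlation of about $-0.56$. We ask how much correlation a diagonal $\Sigma$ can ignore before the posterior ceases to recover the latent process.

Experience suggests that any amount is harmless. Working independence gives consistent estimates of a mean in clustered data (Liang and Zeger, 1986), and Bayesian regression tolerates a misspecified error law under entropy conditions (Kleijn and van der Vaart, 2006). In a factor model, though, the factors are the only means of explaining association among outcomes, and large loadings make them rough enough to follow the errors.

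Existing theory does not address this competition. The consistency theorem of Zhang and Banerjee (2020) concerns correctly specified conjugate models for aligned data. The infill results of Zhang (2004), Tang, Zhang and Banerjee (2021) and Bachoc et al. (2022) do not treat a misspecified error covariance. Li and Kontar (2020) trace negative transfer between outcomes to a shortage of latent functions, whereas our model has enough of them. Chen, Fan and Wang (2026) study the value of joint modeling for misaligned data with independent errors. Grünwald and van Ommen (2017) exhibit Bayesian inconsistency caused by heteroscedasticity. The closest work concerns smoothing one series with serially correlated errors. There cross-validation undersmooths badly (Hart, 1991), while likelihood-based selection withstands moderate misspecification (Krivobokova and Kauermann, 2007). In our problem the errors are independent across locations, all variances are learned, and no single outcome is misspecified.

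Our contributions are: (i) an exact criterion for consistency when there are at least as many factors as outcomes, apart from boundary cases; (ii) a description of that criterion by eigenvalues and principal minors, uniformly in the number of outcomes; (iii) the exact boundary for positive exchangeable correlation under misalignment; and (iv) an account of how the priors change the answer. We are not aware of earlier results of these kinds.

Section II sets up the model and Section III states the results. Section IV relates them to the examples of Zhang and Banerjee (2020), and Section V concludes. Proofs are in Appendices S.1–S.3.

## II. Multivariate spatial processes with correlated errors

### I. A BLMC with diagonal $\Sigma$

For $s\in[0,1]^d$, the fitted model for $q$ outcomes is

$$
y(s)=\mu(s)+\epsilon(s),\qquad \mu(s)=\beta^\top x(s)+\Lambda^\top f(s),\qquad \epsilon(s)\overset{iid}{\sim}\mathrm N(0,\Sigma),
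$$

with $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_q^2)$. Here $\beta$ is $p\times q$ and $\Lambda$ is $K\times q$ with rows $\lambda_k^\top$. The factors $f_k$ are independent centered Gaussian processes with Matérn correlations $\rho_{\phi_k}$ of fixed smoothness $\nu$. The case $\nu=1/2$ is $\rho_\phi(h)=e^{-\phi\|h\|}$. The priors are

$$
\beta\mid\Sigma\sim \mathrm{MN}(M_\beta,V_\beta,\Sigma),\quad \Lambda\mid\Sigma\sim \mathrm{MN}(M_\Lambda,V_\Lambda,\Sigma),\quad \sigma_j^2\sim\mathrm{IG}(a,b_j),\quad \phi_k\sim\mathrm U(\phi_-,\phi_+),
$$

with $\phi_->0$ and no other dependence. We write $\Pi$ for the prior, $\Pi(\cdot\mid Y)$ for the posterior, and

$$\gamma=2\nu/d .$$

### II. Spatially misaligned data

Location $s_i$ records the outcomes in a set $O_i\subseteq\{1,\dots,q\}$, possibly empty. The pairs $(s_i,O_i)$, $i\le n$, are i.i.d., with $s_i$ uniform and independent of $O_i$. Put $\pi_{jk}=\Pr(j,k\in O_i)$, $\pi_j=\pi_{jj}>0$ and $\bar m=\sum_j\pi_j$. The data are *aligned* if every location records every outcome.

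The true mean is $\mu_0=\beta_0^\top x+\omega_0$. The covariates are uniformly bounded. The function $\omega_0$ is continuous, with values in a subspace $V_0$ of dimension $K_0\le K$; it may be a realization of a coregionalized process. The true errors are i.i.d. $\mathrm N(0,R)$, independent of the locations, patterns and covariates, with $R$ positive definite. After rescaling the outcomes, $R$ is a correlation matrix.

Let $\|u\|_n^2=n^{-1}\sum_i\sum_{j\in O_i}u_j(s_i)^2$. The posterior is *consistent* if $\Pi(\|\mu-\mu_0\|_n>\delta\mid Y)\to0$ in probability for every $\delta>0$. It is *strongly inconsistent* if this posterior probability tends to one for some $\delta>0$.

### III. The limiting deviance

Let $\mathbf C_\phi$ be the $n\times n$ matrix with entries $\phi^{-2\nu}\rho_\phi(s_i-s_{i'})$. Square brackets around a Kronecker product retain only the rows and columns of recorded measurements. For $\Sigma\succ0$ and $T\succeq0$, put

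$$
\Gamma_n(\Sigma,T;\phi)=[\Sigma\otimes I_n+n^\gamma T\otimes \mathbf C_\phi],\qquad \mathbf R=[R\otimes I_n].
$$

The factor $n^\gamma$ makes the process vary as much between neighboring locations as the errors do. Define

$$
\mathcal F_R(\Sigma,T)=\lim_{n\to\infty}\frac1n\,\mathbb E\big\{\log\det\Gamma_n+\mathrm{tr}(\Gamma_n^{-1}\mathbf R)\big\}-\bar m .
$$

Lemma S.2 shows that the limit exists and does not depend on $\phi$. It is the deviance per location relative to the working independence fit, for which $\mathcal F_R(I,0)=0$. Let

$$
\mathcal R=\{R:\ \mathcal F_R(\Sigma,T)\ge0\ \text{ for all diagonal }\Sigma\succ0\text{ and all }T\succeq0\}.
$$

Since $\mathcal F_R$ is affine in $R$, this is a convex, relatively closed set of correlation matrices.

Our main tool reduces $\mathcal F_R$ to a single location. For $m\times m$ matrices with $0\prec G\preceq\Sigma^{-1}$, let

$$
\Phi_R(G,\Sigma)=\mathrm{tr}(GR)-\log\det G-m+\gamma\,\mathrm{tr}(I-G\Sigma).
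$$

Let $G$ be the diagonal block of $\Gamma_n^{-1}$ belonging to location 1, let $O=O_1$, and let subscripts denote principal submatrices. Lemma S.3 shows that

$$
\mathcal F_R(\Sigma,T)=\lim_{n\to\infty}\mathbb E\,\Phi_{R_O}(G,\Sigma_O). \tag{II.1}
$$

Thus the marginal deviance is a leave-one-out score plus $\gamma$ times the effective degrees of freedom. The function $\Phi$ resembles the trace-penalized likelihood of Chandrasekaran, Parrilo and Willsky (2012), with the penalty fixed by $\nu$ and $d$.

## III. On posterior consistency: Large-sample behavior under a diagonal $\Sigma$

Call a pair $(\Sigma,T)$ *admissible* if $\Sigma$ is diagonal and $\dim(V_0+\mathrm{range}\,T)\le K$.

**Theorem III.1.** *Let $\nu<d/2$.*

*(a) If $R$ is in the interior of $\mathcal R$, the posterior is consistent for every $K\ge K_0$.*

*(b) If $\mathcal F_R(\Sigma,T)<0$ for an admissible pair, the posterior is strongly inconsistent. Moreover, $\Pi(cn^{\nu/d}\le\|\Lambda\|\le Cn^{\nu/d}\mid Y)\to1$ in probability for some $c,C>0$.*

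*(c) If $K\ge q$ and $R\notin\mathcal R$, then (b) applies. In addition, for some $c>0$, $\|\mathbb E(\mu\mid Y)-\mu_0\|_n\ge c$ with probability tending to one.*

Part (a) with $q=1$ shows that analyzing each outcome separately is always consistent. The failure is therefore caused by joint modeling. The next result describes $\mathcal R$. For $v\ne0$, put

$$
\kappa(v)=\frac{\sum_{j,k}\pi_{jk}R_{jk}v_jv_k}{\sum_j\pi_jv_j^2}.
$$

**Theorem III.2.** *Let $\nu<d/2$.*

*(a) If $\lambda_{\max}(R)<1+\gamma/32$ and $\det R_S>e^{-\gamma|S|/8}$ for every nonempty set $S$ of outcomes, then $R$ is in the interior of $\mathcal R$.*

*(b) If $\kappa(v)>1+\gamma$, then $\mathcal F_R(I,tvv^\top)<0$ for some $t>0$.*

*(c) There is a constant $A_0$, depending only on $\nu$ and $d$, with the following property. If the data are aligned and $\det R_S<e^{-A_0|S|}$ for some $S$, then $\mathcal F_R(\Sigma,T)<0$ for a diagonal $\Sigma$ and a $T$ with range $\mathbb R^S$.*

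For aligned data, $\max_v\kappa(v)=\lambda_{\max}(R)$. Hence $\mathcal R$ lies between two sets of the same form, each defined by an upper bound on the largest eigenvalue and a lower bound on the principal minors. None of the constants depends on $q$. In (b), one factor absorbs part of the errors in one direction. In (c), a group of factors nearly interpolates the outcomes in $S$.

**Theorem III.3.** *Let $\nu<d/2$, and let $K\ge q$ or $K>K_0$. Suppose that every location records exactly $m\ge2$ outcomes and that all off-diagonal entries of $R$ equal $r\ge0$.*

*(a) If $m\ge(1+\gamma)^2$, the posterior is consistent for $r<\gamma/(m-1)$ and strongly inconsistent for $r>\gamma/(m-1)$.*

*(b) If $m=2$, $d=2$ and $\nu=1/2$, it is consistent for $r<0.49$ and strongly inconsistent for $r>0.5$.*

Part (a) covers every $m\ge4$, and every $m\ge3$ for exponential factors in the plane. The boundary depends on the number of outcomes recorded per location, and not on $q$. Discarding measurements at random can therefore restore consistency.

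Negative correlation behaves quite differently. Take aligned data, $K\ge q>1+32/\gamma$ and off-diagonal entries $-r<0$, and let $\lambda=1-(q-1)r$ be the smallest eigenvalue. Then $\lambda_{\max}(R)<1+\gamma/32$ and $\lambda\le\det R\le e\lambda$. Successive conditional variances decrease, so $(\det R_S)^{1/|S|}\ge(\det R)^{1/q}$. By Theorems III.1 and III.2, the posterior is consistent for $\lambda>e^{-\gamma q/8}$ and strongly inconsistent for $\lambda<e^{-A_0q-1}$. In particular, failure can occur with $\lambda_{\max}(R)$ arbitrarily close to one.

The last result shows that the priors matter even in the limit.

**Theorem III.4.** *(a) If $\nu>d/2$, the posterior is consistent for every $R$.*

*(b) Replace the uniform priors on the decays by Gamma priors, and let $d\ge2$ and $K>K_0$. For every $\nu$, the posterior is strongly inconsistent as soon as $\pi_{jk}R_{jk}\ne0$ for some $j\neq k$.*

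## IV. Illustrations

All examples in Zhang and Banerjee (2020) use $d=2$ and $\nu=1/2$, so $\gamma=1/2$. Their first simulation has two outcomes with error correlation $0.15/\sqrt{0.12}\approx0.43$, which is inside $\mathcal R$. The correlation $-0.56$ estimated from the vegetation data would be outside $\mathcal R$ for aligned bivariate data. With ten outcomes per location and a spare factor, a common correlation above $1/18$ causes failure. If each location records only three of the ten, the boundary moves to $1/4$. Their second simulation puts Gamma priors on the decays. With such priors and a spare factor, no correlation is tolerated.

These comparisons only indicate scale. Their fits use nearest-neighbor approximations and their vegetation data are gridded, so our theorems do not apply to those analyses directly. We have run no numerical experiments.

## V. Summary and Discussion

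A diagonal error covariance is harmless for the latent process only within a convex set of error correlations. Leaving that set makes a joint analysis inconsistent where separate analyses are not. The symptoms are very large loadings and residuals smaller than the true errors. Comparing residual variances from joint and separate fits is therefore a natural diagnostic.

We have not treated the boundary of $\mathcal R$ or the case $\nu=d/2$. For $K<q$ and general $R$, Theorem III.1 gives sufficient conditions for each behavior, but they need not meet. The constants in Theorem III.2(a) and (c) are not optimized. Extensions to gridded designs, nearest-neighbor priors and prediction at new locations remain open.

## S.1. Technical details on the limiting deviance

Constants $c,C>0$ do not depend on $n$, and "whp" means with probability tending to one. The *design* consists of the locations, patterns and covariates. Put $\alpha=\nu+d/2$.

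The kernel $\phi^{-2\nu}\rho_\phi$ has spectral density $c_{\nu,d}(\phi^2+\|\xi\|^2)^{-\alpha}$, so $\mathbf C_\phi$ decreases in $\phi$ in the Loewner order. Given $\theta=(\beta,\Lambda,\Sigma,\phi_1,\dots,\phi_K)$, the model covariance $\Gamma_\theta$ of the data therefore satisfies

$$
\Gamma_n(\Sigma,T_\theta;\phi_+)\preceq\Gamma_\theta\preceq\Gamma_n(\Sigma,T_\theta;\phi_-),\qquad T_\theta=n^{-\gamma}\sum_k\phi_k^{2\nu}\lambda_k\lambda_k^\top. \tag{S.1}
$$

If $\Gamma\succeq cI$ and $0\preceq\Gamma'-\Gamma\preceq[I_q\otimes B]$ with $B\succeq0$, then

$$
0\le c\,\mathrm{tr}(\Gamma^{-1}-\Gamma'^{-1})\le\log\det\Gamma'-\log\det\Gamma\le q\log\det(I+B/c). \tag{S.2}
$$

The middle inequality applies $1-x\le-\log x$ to the eigenvalues of $\Gamma^{1/2}\Gamma'^{-1}\Gamma^{1/2}$.

Let $\delta_i$ be the distance from $s_i$ to the nearest other location. Call $i$ *isolated* if $\delta_i\ge n^{-1/d}$. This event has probability at least $c$.

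**Lemma S.1.** *Fix $\phi>0$.*

*(i) For all $t>0$, $\mathbb E\log\det(I+t\mathbf C_\phi)\le C(nt)^{1/(1+\gamma)}$.*

*(ii) For fixed $t$ and all $k\ge\phi$, $\mathbb E\log\det\{I+tn^\gamma(\mathbf C_\phi-\mathbf C_k)\}\le Cn(k^d/n)^{1/(\alpha+1)}$.*

*(iii) If $\mathbf g$ lists the values of $g\in C_c^\infty(\mathbb R^d)$ at the locations, then $\mathbf g\mathbf g^\top\preceq C_g\mathbf C_\phi$. Also $\mathbf C_\phi\succeq c\,\delta_i^{2\nu}\mathbf e_i\mathbf e_i^\top$ for each $i$.*

*Proof.* (i) The eigenvalues of the kernel on the cube satisfy $\lambda_j\le Cj^{-(1+\gamma)}$ (Widom, 1963). As in Seeger, Kakade and Foster (2008), Mercer's expansion and Jensen's inequality bound the expectation by $\sum_j\log(1+nt\lambda_j)$. Compare this sum with an integral.

(ii) The spectral densities differ by at most $Ck^2(\phi^2+\|\xi\|^2)^{-\alpha-1}$. Apply (i) with smoothness $\nu+1$.

(iii) Fourier inversion and the Cauchy–Schwarz inequality give the first claim, with $C_g=C\int|\hat g|^2(\phi^2+\|\xi\|^2)^\alpha d\xi$. For the second, take $g=g_0\{(\cdot-s_i)/\delta_i\}$, where $g_0(0)=1$ and $g_0$ is supported in the open unit ball. Then $\mathbf g=\mathbf e_i$ and $C_g\le C\delta_i^{-2\nu}$. ∎

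**Lemma S.2.** *For $\Sigma\succ0$, not necessarily diagonal, $T\succeq0$ and symmetric $A$,*

$$
n^{-1}\log\det\Gamma_n\to\ell(\Sigma,T),\qquad n^{-1}\mathrm{tr}(\Gamma_n^{-1}[A\otimes I])\to\partial_t\ell(\Sigma+tA,T)|_{t=0}.
$$

*Convergence holds in mean, and in probability uniformly on compact sets. The limits are continuous and do not depend on $\phi$.*

*Proof.* For a design with $l$ locations, let

$$
U(l,M,\phi)=\mathbb E\{\log\det[\Sigma\otimes I_l+M\otimes\mathbf C_\phi]-\log\det[\Sigma\otimes I_l]\}.
$$

Its $l$th increment is the expected log-determinant of the conditional covariance of location $l$ given its predecessors, minus $\mathbb E\log\det\Sigma_O$. By exchangeability these increments are nonincreasing, and they are nonnegative. So $U$ is nondecreasing and concave in $l$. It is also nondecreasing in $M$.

Put $a_n=U(n,n^\gamma T,1)/n$. Fix $l$ and let $k=\lceil(n/l)^{1/d}\rceil$. By (S.2) and Lemma S.1(ii),

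$$
na_n\le U(n,n^\gamma T,k)+Cn(k^d/n)^{1/(\alpha+1)}.
$$

Split the cube into $k^d$ subcubes, bound the determinant by the product of the corresponding diagonal blocks, and dilate each subcube by $k$. The decay becomes $1$, the amplitude becomes $(n/k^d)^\gamma T\preceq l^\gamma T$, and the expected number of locations is at most $l$. Jensen's inequality gives $U(n,n^\gamma T,k)\le k^dla_l$. Hence $\limsup_na_n\le a_l+Cl^{-1/(\alpha+1)}$ for every $l$, and $a_n$ converges. Lemma S.1(ii) with fixed $k$ shows that the limit does not depend on $\phi$.

Deleting one location changes $\log\det\Gamma_n$ by $O(\log n)$. By the Efron–Stein inequality its variance is $O(n\log^2n)$, which gives the first limit. The functions $t\mapsto n^{-1}\log\det\Gamma_n(\Sigma+tA,T;\phi)$ have uniformly bounded second derivatives near zero. Their first derivatives at zero therefore converge to the derivative of the limit. This gives the second limit.

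Finally, let $(\Sigma',T')$ be within $\eta\le1$ of $(\Sigma,T)$, with $\Sigma,\Sigma'\succeq cI$. Compare both matrices with $\Gamma_n(\Sigma+\eta I,T+\eta I;\phi)$, using (S.2) with $B=2\eta(I+n^\gamma\mathbf C_\phi)$. Each functional changes by at most a random variable that does not depend on the two points. By Lemma S.1(i), its mean is at most $C\eta^{1/(1+\gamma)}$. Continuity and uniformity follow. ∎

**Lemma S.3.** *Let $N(\Sigma,T)=\lim\mathbb E\,\mathrm{tr}(I-G\Sigma_O)$. Then $N=\partial_t\ell(\Sigma,tT)|_{t=1}$ and*

$$
\ell=\gamma N-\lim\mathbb E\log\det G. \tag{S.3}
$$

*Consequently (II.1) holds. For diagonal $\Sigma$, $N\ge c\min(1,\|T\|/\|\Sigma\|)$.*

*Proof.* By exchangeability, $n^{-1}\mathbb E\,\mathrm{tr}(\Gamma_n^{-1}[A\otimes I])=\mathbb E\,\mathrm{tr}(GA_O)$. Differentiating $\ell(\Sigma,tT)=\bar m\log t+\ell(\Sigma/t,T)$ gives the formula for $N$.

Let $u_n(l)=\mathbb E\log\det[\Sigma\otimes I_l+n^\gamma T\otimes\mathbf C_\phi]$, which is concave in $l$. The Schur complement formula gives $u_n(n)-u_n(n-1)=-\mathbb E\log\det G$. By Lemma S.2,

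$$
n^{-1}u_n(\lfloor tn\rfloor)\to t\,\ell(\Sigma,t^{-\gamma}T),\qquad t>0.
$$

Concavity places the increment at $n$ between the chord slopes on either side. It therefore converges to the derivative of the right side at $t=1$, which is $\ell-\gamma N$. This proves (S.3) and (II.1).

If location 1 is isolated, Lemma S.1(iii) gives $G\preceq(\Sigma_O+cT_O)^{-1}$. Choose $j$ with $T_{jj}\ge\|T\|/q$. With probability at least $c$, location 1 is isolated and records $j$. On that event, $\mathrm{tr}(I-G\Sigma_O)\ge cT_{jj}/(\sigma_j^2+cT_{jj})$. ∎

## S.2. Proofs of Theorems III.1 and III.4

We omit powers of $2\pi$ from all densities. Let $\mathbf y$ stack the recorded measurements, with regression term $X\beta$, and put

$$
L_n(\theta)=\log\det\Gamma_\theta+(\mathbf y-X\beta)^\top\Gamma_\theta^{-1}(\mathbf y-X\beta),\qquad Z_n=\int e^{-L_n/2}\,d\Pi .
$$

Let $\Theta_n=\{\theta:\Sigma\succeq n^{-2}I\}$. The inverse-Gamma priors give $\Pi(\Theta_n^c)\le Ce^{-cn^2}$.

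**Lemma S.4.** *For every $C_0$ there is $C$ such that the following holds whp, for each fixed $\eta\in(0,1)$. Every $\theta\in\Theta_n$ with $L_n(\theta)\le C_0n$ satisfies $\|\Sigma\|+\|T_\theta\|\le C$ and*

$$
L_n(\theta)/n\ge\bar m+\mathcal F_R(\Sigma+\eta I,T_\theta)-C\eta .
$$

*Proof.* Whp, each outcome is recorded at $cn$ or more isolated locations. Indeed, this count has mean of order $n$, and changing one location alters it by a bounded amount. Apply $\det B\ge\prod_i1/(B^{-1})_{ii}$ to the block of $I+\Gamma_\theta$ belonging to each outcome. With (S.1) and Lemma S.1(iii), we obtain, for all $\theta$,

$$
\log\det(I+\Gamma_\theta)\ge cn\log(1+c\|\Sigma\|+c\|T_\theta\|). \tag{S.4}
$$

On $\Theta_n$ the left side is at most $L_n(\theta)+qn\log(1+n^2)$. We may therefore assume $\|\Sigma\|,\|\Lambda\|\le n^C$.

Let $\eta_n=n^{-1/4}$. The entries of $\Gamma_\theta$ have polynomially bounded derivatives on this parameter set. So there is a net of polynomial size such that each $\Gamma_\theta$ is within $\eta_n$, in operator norm, of some $\Gamma_{\theta'}$ in the net. Put $\Gamma'=\Gamma_{\theta'}+\eta_nI$, so that $\Gamma_\theta\preceq\Gamma'\preceq\Gamma_\theta+2\eta_nI$. Write

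$$
\min_\beta(\mathbf y-X\beta)^\top\Gamma'^{-1}(\mathbf y-X\beta)=\mathbf y^\top B\mathbf y ,
$$

where $0\preceq B\preceq\Gamma'^{-1}\preceq n^{1/4}I$ and $\Gamma'^{-1}-B$ has rank at most $pq$.

Condition on the design. Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). For standard normal $z$ and $A\succeq0$, we have $\Pr(z^\top Az\le\mathrm{tr}A-2\|A\|_F\sqrt x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1). Take $A=\mathbf R^{1/2}B\mathbf R^{1/2}$, for which $\|A\|_F\le Cn^{3/4}$, and $x=n^{1/4}$. A union bound over the net gives, whp and uniformly in $\theta$,

$$
L_n(\theta)\ge\log\det\Gamma_\theta+\mathrm{tr}\{(\Gamma_\theta+2\eta_nI)^{-1}\mathbf R\}-Cn^{7/8}. \tag{S.5}
$$

Let $\tau=\mathrm{tr}(\Gamma_\theta+2\eta_nI)^{-1}$. Every eigenvalue $g$ of $\Gamma_\theta$ is at least $n^{-2}$. Using $\log(1+x)\le\frac{x}{1+x}\{1+\log(1+x)\}$ with $x=2\eta_n/g$, we find

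$$
\log\frac{g+\eta}{g}=\log\frac{g+\eta}{g+2\eta_n}+\log\frac{g+2\eta_n}{g}\le\frac{\eta+C\eta_n\log n}{g+2\eta_n}.
$$

Hence, for fixed $\eta$ and large $n$,

$$
\log\det\Gamma_\theta\ge\log\det(\Gamma_\theta+\eta I)-2\eta\tau. \tag{S.6}
$$

First take $\eta=\lambda_{\min}(R)/4$. The trace in (S.5) is at least $4\eta\tau$, so $\tau\le Cn$ and $\log\det(I+\Gamma_\theta)\le Cn$. Then (S.4) bounds $\Sigma$ and $T_\theta$. For general $\eta$, (S.5) and (S.6) now give

$$
L_n(\theta)\ge\log\det(\Gamma_\theta+\eta I)+\mathrm{tr}\{(\Gamma_\theta+\eta I)^{-1}\mathbf R\}-C\eta n .
$$

Conclude with (S.1) and the uniform convergence in Lemma S.2. ∎

**Lemma S.5.** *(i) If $(\Sigma,T)$ is admissible, and $\gamma<1$ or $T=0$, then $-2\log Z_n\le n\{\bar m+\mathcal F_R(\Sigma,T)\}+o_P(n)$.*

*(ii) There is $C_1$ with the following property. If sets of values of $(\theta,f)$ depend on the data only through the design and have prior mass at most $e^{-C_1n}$, then their posterior mass tends to zero in probability.*

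*(iii) $-2\log Z_n\ge n(\bar m+\inf\mathcal F_R)-o_P(n)$, where the infimum is over diagonal $\Sigma$ and all $T$.*

*Proof.* (i) Let $P_0$ be the projection onto $V_0$, and fix $\phi\in(\phi_-,\phi_+)$. Choose $\theta_n$ with the given $\Sigma$, with $\beta=\beta_0$, with all decays equal to $\phi$, and with $\phi^{2\nu}\Lambda^\top\Lambda=n^\gamma T+P_0$. Admissibility makes this possible.

Since $\|\Lambda\|^2=o(n)$, the ball of radius $n^{-3}$ about $\theta_n$ has prior mass $e^{-o(n)}$. On it, $\|\Gamma_\theta-\Gamma_{\theta_n}\|=O(1/n)$ and $X\beta$ changes by $o(1)$. Thus

$$
-2\log Z_n\le L_n(\theta_n)+o_P(n). \tag{S.7}
$$

Write $\Gamma=\Gamma_{\theta_n}=\Gamma_n(\Sigma,T+n^{-\gamma}P_0;\phi)$. Approximate $\omega_0$ uniformly within $\eta$ by a smooth, compactly supported, $V_0$-valued function $g$. Since $\Gamma\succeq[P_0\otimes\mathbf C_\phi]$, Lemma S.1(iii) gives $\mathbf g^\top\Gamma^{-1}\mathbf g=O(1)$. So $\boldsymbol\omega_0^\top\Gamma^{-1}\boldsymbol\omega_0\le O(1)+C\eta^2n$ for every $\eta$, and this quantity is $o(n)$. Also $\boldsymbol\epsilon^\top\Gamma^{-1}\boldsymbol\epsilon=\mathrm{tr}(\Gamma^{-1}\mathbf R)+O_P(\sqrt n)$. Lemma S.2 completes the proof.

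(ii) This is the usual remaining-mass argument (Ghosal and van der Vaart, 2017). Given the design, the true density $p_0$ is at most $e^{Cn}$, and $\int_Ap(\mathbf y\mid\mu,\Sigma)\,d\Pi/p_0(\mathbf y)$ has mean $\Pi(A)$. By (i) with $(I,0)$, $Z_n\ge e^{-Cn}$ whp. Apply Markov's inequality.

(iii) The infimum is at least $\mathbb E\log\det R_O$, by (II.1). By (ii), the set $\Theta_n^c$ contributes a vanishing fraction of $Z_n$. On $\Theta_n$, apply Lemma S.4 with $C_0=\bar m+1$ and let $\eta\downarrow0$. ∎

Let $n_j$ be the number of measurements of outcome $j$. Let $\mathbf u_j$ and $\boldsymbol\epsilon_j$ list $\mu_j-\mu_{0j}$ and the true errors at those locations, and put $\hat\sigma_j^2=\|\boldsymbol\epsilon_j-\mathbf u_j\|^2/n_j$. Maximizing over the variances gives

$$
p(\mathbf y\mid\mu,\Sigma)\le\prod_j(e\,\hat\sigma_j^2)^{-n_j/2}. \tag{S.8}
$$

Note that $n_j/n\to\pi_j$ and $\|\boldsymbol\epsilon_j\|^2/n_j\to1$ in probability. Below, the posterior *concentrates* on a set if the posterior mass of that set tends to one in probability.

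**Proof of Theorem III.1(a).** *Step 1: $T_\theta$ is small.* Write $R=(1-t)R'+tI$ with $R'\in\mathcal R$ and $t>0$. Since $\mathrm{tr}\,G-\log\det G\ge|O|$, identity (II.1) gives

$$
\mathcal F_R\ge t\mathcal F_I\ge t\gamma N .
$$

Fix $\eta>0$. By Lemma S.5(i) with $(I,0)$ and Lemma S.5(ii), the posterior concentrates on $\Theta_n\cap\{L_n\le n(\bar m+\eta)\}$. There Lemma S.4 gives $\|\Sigma\|\le C$ and $\mathcal F_R(\Sigma+\eta I,T_\theta)\le C\eta$. By Lemma S.3, $\|T_\theta\|\le C\eta$ when $\eta$ is small. So the posterior concentrates on $\{\|T_\theta\|\le\eta\}$ for every $\eta>0$.

*Step 2: the latent process is recovered.* Let $B_j$ be the submatrix of $n^\gamma\mathbf C_{\phi_-}$ at the locations recording $j$. Let $P_j$ project onto the span of the covariate columns, the vector of values of $\omega_{0j}$, and the eigenvectors of $B_j$ with eigenvalues above $\eta^{-1/2}$.

Whp, $\log\det(I+B_j)\le Cn$. So $P_j$ has rank at most $Cn/\log(1/\eta)$, and $\|P_j\boldsymbol\epsilon_j\|^2\le Cn/\log(1/\eta)$ whp.

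Given $\theta$ with $\|T_\theta\|\le\eta$, the prior of $(I-P_j)\mathbf u_j$ is centered Gaussian with covariance at most $\eta^{1/2}I$. For small $\eta$ we have $\Pr(\chi_n^2>\eta^{-1/4}n)\le e^{-C_1n}$. By Step 1 and Lemma S.5(ii), the posterior concentrates on $\|(I-P_j)\mathbf u_j\|^2\le\eta^{1/4}n$. On that set,

$$
n_j\hat\sigma_j^2\ge\|\boldsymbol\epsilon_j\|^2+\tfrac12\|\mathbf u_j\|^2-2\|P_j\boldsymbol\epsilon_j\|^2-2\eta^{1/8}\sqrt n\,\|\boldsymbol\epsilon_j\| .
$$

Hence $\hat\sigma_j^2\ge1+\|\mathbf u_j\|^2/(2n_j)-\varepsilon(\eta)$ for all $j$, where $\varepsilon(\eta)\to0$ as $\eta\to0$. By (S.8) and Lemma S.5(i), the posterior also concentrates on $\sum_jn_j\log\hat\sigma_j^2\le\eta n$. These two bounds force $\|\mu-\mu_0\|_n$ to be arbitrarily small when $\eta$ is small. ∎

**Proof of Theorem III.1(b).** By Lemma S.5(i), there is $\eta>0$ with $-2\log Z_n\le n(\bar m-3\eta)$ whp. By (S.8), the posterior concentrates on $\sum_jn_j\log\hat\sigma_j^2\le-\eta n$, and hence on

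$$
\min_j\hat\sigma_j^2\le e^{-\eta/q}. \tag{S.9}
$$

The triangle inequality then gives $\|\mathbf u_j\|^2\ge cn$ for some $j$. This is strong inconsistency.

The posterior also concentrates on $\Theta_n\cap\{L_n\le n(\bar m-2\eta)\}$. There Lemma S.4 gives $\|\Sigma\|+\|T_\theta\|\le C$ and $\mathcal F_R(\Sigma+\eta'I,T_\theta)\le-\eta$ for a small fixed $\eta'$. For diagonal $\Sigma$,

$$
\mathcal F_R(\Sigma,0)=\sum_j\pi_j(\log\sigma_j^2+\sigma_j^{-2}-1)\ge0 .
$$

Continuity and compactness give $\|T_\theta\|\ge c$. Finally, $\|\Lambda\|^2\asymp n^\gamma\|T_\theta\|$. ∎

**Proof of Theorem III.1(c).** Every pair with diagonal $\Sigma$ is now admissible. So (b) applies, and Lemma S.5 gives $-2n^{-1}\log Z_n\to\bar m+\inf\mathcal F_R$.

Let $Z_n^{(j)}$ be the marginal likelihood after deleting outcome $j$. It comes from a model of the same form with $q-1$ outcomes. Extending a pair by $\sigma_j^2=1$ and a zero row and column of $T$ shows that $\inf\mathcal F_R\le\inf\mathcal F_{R_{-j}}$. By Lemma S.5(iii), $Z_n^{(j)}/Z_n\le e^{n_j/2+o_P(n)}$.

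Bound the likelihood factor of outcome $j$ as in (S.8). Simultaneously for all $x>0$,

$$
\Pi(\hat\sigma_j^2\ge x\mid Y)\le(ex)^{-n_j/2}Z_n^{(j)}/Z_n\le x^{-n_j/2}e^{o_P(n)} .
$$

Therefore $\mathbb E\{(\hat\sigma_j^2-1)_+\mid Y\}\to0$ for every $j$. With (S.9), this gives $\sum_j\mathbb E(\hat\sigma_j^2\mid Y)\le q-c$ whp. Each $\hat\sigma_j^2$ is convex in $\mu$, so at the posterior mean some $\hat\sigma_j^2$ is at most $1-c/q$. Apply the triangle inequality again. ∎

**Proof of Theorem III.4.** (a) Lemmas S.4 and S.5 show that the posterior concentrates on $\|\Sigma\|\le C$. The Gaussian prior on $\Lambda$ gives the set $\{\|\Sigma\|\le C,\ \|T_\theta\|>\eta\}$ mass at most $e^{-cn^\gamma}$. Since $\gamma>1$, Lemma S.5(ii) yields the conclusion of Step 1 above. Step 2 is unchanged.

(b) A nonzero symmetric matrix with zero diagonal has a positive eigenvalue, so $\kappa(v)>1$ for some $v$. Choose $\theta_n$ with $\beta=\beta_0$ and $\Sigma=I$. Give the first $K-1$ factors decay $1$ and loadings with $\sum_{k<K}\lambda_k\lambda_k^\top=P_0$. Put $\lambda_K=\sqrt t\,v$ and $\phi_K=n^{3/4}$. The ball of radius $n^{-3}$ about $\theta_n$ has prior mass $e^{-o(n)}$, so (S.7) holds.

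As in Lemma S.5(i), the first $K-1$ factors reduce the contribution of $\omega_0$ to $o(n)$. By (S.2) and Lemma S.1(i), they change the other terms by $o_P(n)$. The correlation matrix of the last factor differs from $I$ by expected squared Frobenius norm $O(n^2\phi_K^{-d})=o(n)$. Replacing it by $I$ therefore changes the log-determinant and the trace by $o_P(n)$. With $a=\|v_O\|^2$ and $b=v_O^\top R_Ov_O$,

$$
\frac{L_n(\theta_n)}{n}\to\bar m+\mathbb E\Big\{\log(1+ta)-\frac{tb}{1+ta}\Big\}=\bar m-t\{\kappa(v)-1\}\mathbb Ea+O(t^2).
$$

This is below $\bar m$ for small $t$. The argument leading to (S.9) gives strong inconsistency. ∎

## S.3. Proofs of Theorems III.2 and III.3

Throughout, $\gamma<1$. For diagonal $\Sigma$ and $0\prec G\preceq\Sigma^{-1}$, put $h_j=1-\sigma_j^2G_{jj}\in[0,1)$. The last term of $\Phi$ is then $\gamma\sum_jh_j$.

**Proof of Theorem III.2(a).** The hypotheses are open conditions and pass to principal submatrices. By (II.1), it suffices to show that they imply $\Phi_R(G,\Sigma)\ge0$.

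Put $\delta=\gamma/32$ and $S_0=\{j:h_j>1/2\}$. Choose $S\supseteq S_0$ to minimize $(4/3)^{|S|}\det R_S$, with the empty determinant equal to one. Comparison with $S_0$ gives

$$
\{\log(4/3)-\gamma/8\}|S|\le|S_0|\log(4/3),
$$

so $|S|\le2|S_0|$. Let $J$ be the complement of $S$, and let $\tilde R=R_J-R_{JS}R_S^{-1}R_{SJ}$ have diagonal entries $\tau_j$. Minimality gives $\tau_j\ge3/4$.

Since $R^2\preceq(1+\delta)R$, we have $R_S^2+R_{SJ}R_{JS}\preceq(1+\delta)R_S$. Multiplying by $R_S^{-1}$ and taking traces yields

$$
\sum_{j\in J}(1-\tau_j)\le\delta|S|. \tag{S.10}
$$

Let $\tilde G=G_S-G_{SJ}G_J^{-1}G_{JS}$. Then $\det G=\det G_J\det\tilde G$. Decomposing $R$ by regression on $S$ gives $\mathrm{tr}(GR)\ge\mathrm{tr}(G_J\tilde R)+\mathrm{tr}(\tilde GR_S)$. For the $S$ block,

$$
\mathrm{tr}(\tilde GR_S)-\log\det\tilde G-|S|\ge\log\det R_S\ge-\gamma|S|/8 .
$$

For the $J$ block, use $\Sigma_J^{-1}-G_J\succeq0$ and $\tilde R\preceq(1+\delta)I$ to obtain

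$$
\mathrm{tr}(G_J\tilde R)\ge\sum_{j\in J}\sigma_j^{-2}\{\tau_j-(1+\delta)h_j\}.
$$

Hadamard's inequality gives $\det G_J\le\prod_{j\in J}\sigma_j^{-2}(1-h_j)$. Minimizing over each $\sigma_j^2$, we find

$$
\mathrm{tr}(G_J\tilde R)-\log\det G_J-|J|\ge\sum_{j\in J}\log\Big(1-\frac{1-\tau_j+\delta h_j}{1-h_j}\Big)\ge-4\sum_{j\in J}(1-\tau_j+\delta h_j).
$$

The last step uses $h_j\le1/2$ and $\log(1-x)\ge-2x$ on $[0,0.6]$. Adding the bounds and using (S.10),

$$
\Phi_R\ge-(\gamma/8+4\delta)|S|+\gamma|S_0|/2+(\gamma-4\delta)\sum_{j\in J}h_j\ge0. \qquad∎
$$

**Proof of Theorem III.2(b).** Take $\|v\|=1$, and write $\ell(t)$ and $N(t)$ for the values at $(I,tvv^\top)$. Here $G^{-1}=I+\zeta v_Ov_O^\top$, where $\zeta$ is the conditional variance at $s_1$ of the scalar factor given the measurements at the other locations. It is independent of $O$. Put

$$
a=\|v_O\|^2\le1,\qquad b=v_O^\top R_Ov_O,\qquad h=\frac{a\zeta}{1+a\zeta}.
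$$

Then $N=\lim\mathbb Eh$, and (S.3) reads $\ell=\gamma N-\lim\mathbb E\log(1-h)$. Hence

$$
0\le\limsup\mathbb Eh^2\le2\{\ell-(1+\gamma)N\}.
$$

Let $z=\zeta/(1+\zeta)$, and let $a_*$ be the least positive value of $a$. Direct calculation gives $az\ge h-h^2/a_*$. By independence, with $\kappa=\kappa(v)$,

$$
\mathbb E\frac{b\zeta}{1+a\zeta}\ge\mathbb E(bz)=\kappa\,\mathbb E(az)\ge\kappa\,(\mathbb Eh-\mathbb Eh^2/a_*).
$$

Since $\mathcal F_R(I,tvv^\top)=\ell-\lim\mathbb E\{b\zeta/(1+a\zeta)\}$, it follows that

$$
\mathcal F_R(I,tvv^\top)\le\ell-\kappa N+(2\kappa/a_*)\{\ell-(1+\gamma)N\}.
$$

As $N>0$, it remains to show that $\inf_t\ell/N=1+\gamma$. (Such ratios of log-determinants to traces are familiar from Wahba, 1985.) Suppose that $\ell\ge b'N$ for all $t$, with $b'>1+\gamma$. Integrating $N=t\ell'$ gives $\ell(t)\ge\ell(1)t^{1/b'}$ for $t\le1$, and $\ell(1)>0$. As $t\to0$, this contradicts the bound $\ell(t)\le Ct^{1/(1+\gamma)}$ from Lemma S.1(i). ∎

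**Proof of Theorem III.2(c).** Take $T=R_S\oplus0$ and $\Sigma=\lambda_{\min}(R_S)I\oplus I$. Outcomes outside $S$ contribute zero to $\mathcal F_R$. With $\phi=1$, the block of $\Gamma_n$ for $S$ lies between $R_S\otimes n^\gamma\mathbf C_1$ and $R_S\otimes(I+n^\gamma\mathbf C_1)$. Therefore

$$
\mathcal F_R\le\log\det R_S+|S|\limsup_n\Big\{n^{-1}\mathbb E\log\det(I+n^\gamma\mathbf C_1)+n^{-\gamma}\mathbb E(\mathbf C_1^{-1})_{11}\Big\}.
$$

The first term in braces is bounded, by Lemma S.1(i). The second is at most $C\,\mathbb E(n\delta_1^d)^{-\gamma}$, by Lemma S.1(iii). This is bounded because $\Pr(n\delta_1^d\le x)\le Cx$ and $\gamma<1$. Both bounds depend only on $\nu$ and $d$. ∎

**Lemma S.6.** *Let $R$ be an $m\times m$ correlation matrix with off-diagonal entries $r\in[0,1)$, and put $\kappa=1+(m-1)r$. For diagonal $\Sigma$ and $0\prec G\preceq\Sigma^{-1}$, there is $x\in[0,1)$ with*

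$$
\Phi_R(G,\Sigma)\ge(1+\gamma-\kappa)x+\sum_{k\ge2}\Big(1-\frac{\kappa^k}{m^{k-1}}\Big)\frac{x^k}{k}.
$$

*Proof.* Let $Q$ be $G$ rescaled to unit diagonal, and write $\lambda_{\min}(Q)=1-u$. If $u=0$, then $G$ is diagonal and $\Phi_R\ge0$, so we may take $x=0$. Assume $0<u<1$.

We have $\mathrm{tr}(GR)\ge(1-ru)\,\mathrm{tr}\,G$. Minimizing over the diagonal entries of $G$ gives

$$
\Phi_R\ge m\log(1-ru)-\log\det Q+\gamma\sum_jh_j .
$$

The arithmetic–geometric mean inequality gives $\det Q\le(1-u)\{1+u/(m-1)\}^{m-1}$.

Put $x_j=h_j/(1-h_j)$. The constraint $\Sigma^{-1}-G\succeq0$ implies $|Q_{jk}|\le\sqrt{x_jx_k}$ for $j\ne k$. Let $w$ be a unit eigenvector of $Q$ for $1-u$. Then $u=-\sum_{j\ne k}Q_{jk}w_jw_k$, so

$$
\sum_j(u+x_j)w_j^2\le\Big(\sum_j\sqrt{x_j}\,|w_j|\Big)^2\le\Big(\sum_j\frac{x_j}{u+x_j}\Big)\sum_j(u+x_j)w_j^2 .
$$

Thus the numbers $z_j=x_j/(u+x_j)$ sum to at least one. Now $h_j=uz_j/\{1-(1-u)z_j\}$ is an increasing convex function of $z_j$. By Jensen's inequality,

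$$
\sum_jh_j\ge x:=\frac{mu}{m-1+u}.
$$

With $s=1+u/(m-1)$, we have $1-u=s(1-x)$ and $1-ru=s(1-\kappa x/m)$. Therefore

$$
\Phi_R\ge m\log(1-\kappa x/m)-\log(1-x)+\gamma x .
$$

Expanding the logarithms proves the lemma. ∎

**Proof of Theorem III.3.** We have $\kappa(\mathbf 1)=1+(m-1)r$, and every pair $(I,t\mathbf 1\mathbf 1^\top)$ is admissible. Both inconsistency statements follow from Theorems III.2(b) and III.1(b).

For consistency, it suffices to show that $R\in\mathcal R$ at the stated endpoint. Indeed, $\mathcal R$ is convex and contains $I$ in its interior by Theorem III.2(a), so smaller values of $r$ give interior points.

(a) At $r=\gamma/(m-1)$ we have $\kappa=1+\gamma$. Then $\kappa^k\le m^{k/2}\le m^{k-1}$ for $k\ge2$, so every coefficient in Lemma S.6 is nonnegative. By (II.1), $R\in\mathcal R$.

(b) At $r=0.49$, the coefficients with $k\ge3$ are positive, and Lemma S.6 gives

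$$
\Phi_{R_O}\ge x\,(0.01-0.0551x+0.057x^2+0.095x^3).
$$

Since $x^3\ge x^2/2-x/16$, the expression in parentheses is at least $0.01-0.062x+0.104x^2$. This quadratic has negative discriminant, so it is positive. Again (II.1) gives $R\in\mathcal R$. ∎
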